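# An Elementary Regret Analysis of Second-Order Online Kernel Learning with Adaptive Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

PROS-N-KONS, due to Calandriello, Lazaric and Valko, runs the online Newton step in a Nyström subspace and restarts whenever a leverage-score sampler adds a point to the dictionary. Its regret analysis rests on matrix martingale concentration and on a perturbation bound for regularized risk minimization. We give a short proof from first principles that needs neither. The proof also shows what the hypothesis of bounded predictions has to mean. If it covers the per-epoch comparators, as the original proof requires, we obtain the published regret bound with smaller constants. If it covers only the learner and the final comparator, the published logarithmic rate still holds, but the general bound needs one more term. We supply such a term and show by a two-dimensional example that the bound is false without one.

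## 1 Introduction

Second-order methods for *online kernel learning* have logarithmic regret on curved losses, but their cost per round is quadratic in the number of past points. PROS-N-KONS [1] lowers this cost by working in the span of a small random dictionary. The main theorem of [1] bounds its regret and its number of restarts in terms of the effective dimension of the data.

Much of the proof of that theorem is imported. The dictionary is controlled by [2, Thm. 2], a kernel version of the spectral approximation theorem that Cohen, Musco and Pachocki [3] prove with the matrix Freedman inequality. The regret of each epoch is then split into three terms, one of which is bounded by a lemma of Xu et al. [4].

**Contributions** We prove the theorem without these results, using three observations.

1. The learner forgets its iterate at each restart, so the dictionary only has to approximate the points of the *current epoch*. After the first of them, these points were all rejected in a row. The inequality $1-p\le e^{-p}$ then shows that their total residual is small.
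2. The size of the dictionary is controlled by one scalar supermartingale, built from a ratio of determinants. The estimated leverage scores never need to be accurate.
3. The cost of working in a subspace follows from Cauchy–Schwarz and Pythagoras.

We also close a gap. The original proof needs its intermediate comparators to have bounded predictions, which does not follow from the same property of the final comparator. Theorem 1 treats the problem with and without this hypothesis, and Theorem 2 shows that the two cases differ. Section 4 records a few smaller corrections to the published statement.

**Related work** We know of no other proof of the theorem. Jézéquel, Gaillard and Rudi [5] and Li and Liao [6] obtain better bounds for different algorithms under the squared loss. The former reuse the sampling guarantee of [1]. The latter use a deterministic dictionary and restrict the comparator to a ball. Goranci et al. [7] extend online row sampling to adaptive streams through a new matrix Freedman inequality.

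Our treatment of the Newton step is that of Hazan, Agarwal and Kale [8] and Luo et al. [9], with an added term for infeasible comparators. Projecting the comparator on the dictionary is standard; see, e.g., [6]. The waiting-time argument is familiar from Meyerson's online facility location [10], and sampling by residuals is studied in [11].

The closest precedent for our size bound is [3, Lemma 3.4]. It uses a supermartingale involving the determinant of the sampled matrix, and then bounds that determinant by spectral approximation. We avoid the second step by including the points yet to arrive in the potential. This choice is suggested by the known fact that unbiased rank-one sampling preserves expected determinants; see, e.g., [12].

## 2 Background

**Notation** We write $\|u\|_A^2=u^\top Au$, and $\preceq$ for the positive semidefinite order. We use the identities $\det(A\pm xx^\top)=(1\pm x^\top A^{-1}x)\det A$ and $\det(I+XY)=\det(I+YX)$.

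**Kernels** The input points have features $\phi_1,\dots,\phi_T$ in a reproducing kernel Hilbert space $\mathcal H$, with $T\ge2$. As in [1, App. B], $\|\phi_t\|\le1$. The kernel is *normalized* if equality holds. Let $\Phi=[\phi_1,\dots,\phi_T]$ and $K=\Phi^\top\Phi$. Projecting a vector on the span of the features preserves its predictions and does not increase its norm, so we take $\mathcal H$ to be this finite-dimensional span.

**Online kernel learning** The sequence of points is arbitrary and fixed. In round $t$ the learner sees $\phi_t$, predicts $\hat y_t$, and receives a convex differentiable loss $\ell_t$, which may be chosen adaptively. The comparators form the set $\mathcal S=\{w:|\phi_t^\top w|\le C\text{ for all }t\}$, and the regret is
$$R_T(w)=\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(\phi_t^\top w)\big).$$
We state the assumptions of [1] in the scalar form in which they are used there.

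**Assumption 1** (Lipschitz). *$|\ell_t'(z)|\le L$ for $z\in[-C,C]$.*

**Assumption 2** (Curvature). *There are $\sigma_t\ge\sigma>0$ such that, for $y,z\in[-C,C]$,*
$$\ell_t(z)-\ell_t(y)\le \ell_t'(z)(z-y)-\frac{\sigma_t}{2}\big(\ell_t'(z)(z-y)\big)^2 .$$

**Effective dimension** Two related quantities measure the complexity of the points.

**Definition 1.** *For $x>0$, let $d_{\rm eff}(x)=\operatorname{Tr}\big(K(K+xI)^{-1}\big)$ and $D(x)=\log\det(I+K/x)$.*

They satisfy the following standard comparison (cf. [2, Lemma 3]):
$$D(x)\le 2d_{\rm eff}(x)\log\frac{2T}{x}\ \text{ if }x\le T,\qquad D(x)\le d_{\rm eff}(x)\log\frac{2T}{x}\ \text{ if }x\le \frac T4. \tag{1}$$
Indeed, $f(y)=(1+1/y)\log(1+y)$ is increasing and the eigenvalues of $K$ are at most $T$, so $D(x)\le f(T/x)\,d_{\rm eff}(x)$. Moreover $f(y)-\log y$ is decreasing, $f(1)=\log 4$, and $f(4)<\log 8$.

**Dictionary sampling** The sampler KORS [2] has parameters $\gamma>0$, $0<\varepsilon\le1$ and $\beta$. Put $b=(1+\varepsilon)\beta$ and $M_0=\gamma I$. In round $t$ it computes
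$$q_t=\phi_t^\top M_{t-1}^{-1}\phi_t,\qquad p_t=\min\Big\{1,\frac{b\,q_t}{1+q_t}\Big\}.$$
With probability $p_t$ it *accepts* the point ($z_t=1$), adds it to the dictionary, and sets $M_t=M_{t-1}+\phi_t\phi_t^\top/p_t$. Otherwise it *rejects* the point ($z_t=0$) and sets $M_t=M_{t-1}$. Let $N=\sum_tz_t$.

**Proposition 1** (proof in App. A). *Let $0<\delta<1$ and $\beta\ge3\log(T/\delta)/\varepsilon^2$. With probability at least $1-\delta$, both of the following hold.*

*(i) On every interval of consecutive rejected rounds, $\sum_t\|(I-P)\phi_t\|^2\le\gamma\varepsilon/2$, where $P$ is the orthogonal projection on the span of the dictionary held during that interval.*

*(ii) $N+1\le3\beta\max\{D(\gamma),9\}$.*

## 3 The PROS-N-KONS algorithm

Round 1 and each later accepted round open a new *epoch*, so there are $J\le N+1$ epochs. Let $\mathcal H_j$ be the span of the dictionary in epoch $j$, including the point just accepted, and let $P_j$ be the orthogonal projection on $\mathcal H_j$. The Nyström embedding of [1] expresses $P_j\phi_t$ in an orthonormal basis of $\mathcal H_j$, so we can describe the algorithm directly in $\mathcal H_j$.

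Fix $\alpha>0$ and number the rounds of an epoch $1,\dots,h$. Let $\mathcal S_t=\{u\in\mathcal H_j:|\phi_t^\top u|\le C\}$. Starting from $v_1=0$ and $A_0=\alpha I$, the learner computes
$$\begin{aligned}
w_t&=\arg\min_{u\in\mathcal S_t}\|u-v_t\|_{A_{t-1}},&\hat y_t&=\phi_t^\top w_t,\qquad g_t=\ell_t'(\hat y_t)P_j\phi_t,\\
A_t&=A_{t-1}+\tfrac{\sigma_t}{2}g_tg_t^\top,&v_{t+1}&=w_t-A_t^{-1}g_t .
\end{aligned}\tag{2}$$
The step sizes $\eta_t$ named in [1] do not enter its update rules and play no role here.

## 4 Regret guarantees

Put $\lambda=\alpha/(\sigma L^2)$. Theorem 1 of [1] assumes that $\gamma\le\alpha\le\sqrt T$ and that predictions are bounded by $C$. It asserts that, with probability $1-\delta$, we have $J\le3\beta d_{\rm eff}(\gamma)\log(2T)$ and
$$R_T(w)\le J\Big(\alpha\|w\|^2+\frac4\sigma d_{\rm eff}(\lambda)\log\frac{2T}{\lambda}\Big)+\frac{L^2}{\alpha}\Big(\frac{T\gamma\varepsilon}{4(1-\varepsilon)}+1\Big)+2JC. \tag{3}$$
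For $\gamma=\alpha/T$ it deduces
$$R_T(w)=O\big(\alpha\|w\|^2d_{\rm eff}(\alpha/T)\log T+d_{\rm eff}(\alpha/T)\,d_{\rm eff}(\alpha)\log^2T\big). \tag{4}$$

The proof in [1] compares the learner in epoch $j$ with
$$\bar w_j=\arg\min_{u\in\mathcal H_j}F_j(u),\qquad F_j(u)=\sum_{t\in\text{epoch }j}\ell_t(\phi_t^\top u)+\alpha\|u\|^2 .$$
Its Eqs. 7 and 8 apply the curvature assumption and the contraction property of projections to $\bar w_j$. Both steps need the predictions of $\bar w_j$ to be bounded by $C$. We use a weaker form of this hypothesis.

**Definition 2.** *A run is* bounded for $w$ *if, in each epoch $j$, at least one of $\bar w_j$ and $P_jw$ predicts in $[-C,C]$ throughout that epoch.*

For example, every run is bounded for $w$ when $\|w\|\le C$.

**Theorem 1** (proof in App. B). *Suppose Assumptions 1 and 2 hold, $\alpha,\gamma>0$, and $\beta\ge3\log(T/\delta)/\varepsilon^2$. With probability at least $1-\delta$, we have $J\le3\beta\max\{D(\gamma),9\}$ and the following hold for all $w\in\mathcal S$.*

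*(a) If the run is bounded for $w$, then*
$$R_T(w)\le J\Big(\alpha\|w\|^2+\frac{D(\lambda)}{\sigma}\Big)+\frac{L^2T\gamma\varepsilon}{8\alpha}. \tag{5}$$

*(b) In every case, (5) holds with $3(L/C)\,T\gamma\varepsilon\|w\|^2$ added to its right side.*

**Remark (bound)** By (1), inequality (5) implies (3) whenever $\lambda\le T$. The constant $4/\sigma$ improves to $2/\sigma$, the term linear in $T$ is at least halved, and the terms $L^2/\alpha$ and $2JC$ disappear. The condition $\lambda\le T$ follows from $\alpha\le\sqrt T$ once $T\ge(\sigma L^2)^{-2}$. Some such condition is implicit in (3), whose right side tends to $-\infty$ as $\sigma\to0$.

**Remark (number of epochs)** For $\gamma\le\sqrt T$, Theorem 1 gives
$$J\le3\beta\max\{d_{\rm eff}(\gamma)\log(2T/\gamma),\,9\}.$$
This follows from (1) if $T\ge16$, and from $J\le T$ otherwise. It is the published count except for the constant floor and the $\gamma$ in the logarithm, and neither can be dropped. A floor is needed because $J\ge1$ however small $d_{\rm eff}$ is. For the logarithm, take $\phi_t=2^{t-T}\in\mathbb R$ and $\gamma=4^{-T}$. Inductively $q_t\ge3$ and $p_t=1$, so $J=T$ although $d_{\rm eff}(\gamma)<1$.

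**Remark (logarithmic regret)** For $\gamma=\alpha/T$ and $\lambda\le T$, part (b) gives, for every $w\in\mathcal S$,
$$R_T(w)\le\Big(J+\frac{3L}{C}\Big)\alpha\|w\|^2+\frac{2J}{\sigma}d_{\rm eff}(\lambda)\log\frac{2T}\lambda+\frac{L^2}8 .$$
Since $d_{\rm eff}(\lambda)\le\max\{1,\sigma L^2\}\,d_{\rm eff}(\alpha)$, this proves (4) with no hypothesis on intermediate comparators. As in the passage from (3) to (4) in [1], the $O(\cdot)$ hides $\beta$, $L$, $C$, $\sigma$ and $\log(1/\alpha)$, and treats the effective dimensions as bounded below. For a normalized kernel, $d_{\rm eff}(x)\ge T/(T+x)\ge1/2$ when $x\le T$.

**Remark (restart time)** Section 3 follows the text and proof of [1], whose pseudocode restarts one round later. In that version an epoch consists of rejected rounds followed by at most one accepted round. Definition 2 and our proof apply to the rejected rounds, and by Assumptions 1 and 2 the last round costs at most $\min\{2LC,1/(2\sigma)\}$. The first estimate gives the term $2JC$ of (3) with its Lipschitz constant restored. For a normalized kernel, the second is absorbed by the gain from $4/\sigma$ to $2/\sigma$.

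If the hypothesis of bounded predictions is read as covering only the learner and $w$, then (3) is false.

**Theorem 2** (proof in App. C). *For large $T$ there is an instance in $\mathbb R^2$ satisfying Assumptions 1 and 2, with $\alpha=C=1$, $\gamma=T^{-1/2}$ and $\delta=1/4$, and a comparator $w\in\mathcal S$, with the following property. With probability at least $1/2-o(1)$, the regret is $R_T(w)=\Omega(T/\log^3T)$ while the right side of (3) is $O(\sqrt T\log^3T)$.*

## 5 Conclusions

Because PROS-N-KONS restarts, its analysis does not require a spectral approximation of the kernel matrix. It is enough to bound the residual of a run of rejected points and the number of accepted points, and both bounds have short scalar proofs. They yield the published regret bound under the hypothesis used in its original proof, and the published logarithmic rate for every comparator in $\mathcal S$.

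## A KORS: Proof of Proposition 1

The score in [1, Eq. 6] is the kernel form of $(1+\varepsilon)\phi_t^\top(M_{t-1}+\phi_t\phi_t^\top)^{-1}\phi_t=(1+\varepsilon)q_t/(1+q_t)$, so Section 2 describes the same sampler. Note that $1\le b\le2\beta$. We show that each property fails with probability at most $\delta/2$.

**Bounding the residuals** Fix a round $s$ and condition on the earlier coins. As long as points are rejected, $M_t$ does not change, so the probabilities $p_s,p_{s+1},\dots$ along this continuation are fixed numbers. Let $t$ be the first round, if any, at which their sum exceeds $\log(2T/\delta)$. The probability that rounds $s,\dots,t$ are all rejected is
$$\prod_{i=s}^t(1-p_i)\le e^{-\sum_{i=s}^t p_i}\le\frac{\delta}{2T}.$$
By a union bound over $s$, with probability at least $1-\delta/2$ every interval of rejected rounds has $\sum_tp_t\le\log(2T/\delta)\le2\log(T/\delta)$.

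A rejected round has $p_t<1$, so on such an interval
$$\sum_t\frac{q_t}{1+q_t}=\frac1b\sum_tp_t\le\frac{2\varepsilon^2}{3(1+\varepsilon)}\le\frac\varepsilon3 .$$
Hence each $q_t\le1/2$, and $\sum_tq_t\le\varepsilon/2$. The matrix $M_{t-1}$ acts as $\gamma I$ on the orthogonal complement of the dictionary. Thus $I-P\preceq\gamma M_{t-1}^{-1}$ and $\|(I-P)\phi_t\|^2\le\gamma q_t$, which proves (i).

**Bounding the size** Define
$$G_t=\sum_{s>t}\phi_s\phi_s^\top,\qquad Y_t=\frac{\det(M_t+G_t)}{\det M_t},$$
so that $Y_0=e^{D(\gamma)}$ and $Y_T=1$. We claim that $2^{z_1+\dots+z_t}\,Y_t^{\,b}$ is a supermartingale.

Condition on the coins before round $t$ and write $p,q,z$ for $p_t,q_t,z_t$. Assume $\phi_t\neq0$, since otherwise nothing changes. As $G_t\succeq0$, we have $\phi_t^\top(M_{t-1}+G_t)^{-1}\phi_t=\theta q$ for some $\theta\in[0,1]$. The rank-one determinant identity gives
$$\frac{Y_t}{Y_{t-1}}=\frac{1+z\theta q/p}{(1+\theta q)(1+zq/p)},$$
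and therefore
$$\mathbb E\Big[2^z\Big(\frac{Y_t}{Y_{t-1}}\Big)^{b}\Big]=\frac{1-p+p\,\psi(\theta)}{(1+\theta q)^b},\qquad\text{where }\ \psi(\theta)=2\Big(\frac{p+\theta q}{p+q}\Big)^{b}.$$
The function $\psi$ is convex and $\psi(1)=2$. Since $p\le bq$, we have $(1+q/p)^b\ge1+bq/p\ge2$, so $\psi(0)\le1$. Thus $\psi(\theta)\le1+\theta$, and the numerator is at most
$$1+\theta p\le1+b\theta q\le(1+\theta q)^b .$$
This proves the claim, and hence
$$\mathbb E\,2^N\le e^{bD(\gamma)}. \tag{6}$$
By Markov's inequality, with probability at least $1-\delta/2$,
$$N+1\le\frac{bD(\gamma)+\log(4/\delta)}{\log2}\le\frac{2D(\gamma)+2/3}{\log 2}\,\beta\le3\beta\max\{D(\gamma),9\}.\qquad\blacksquare$$

## B Proof of Theorem 1: Regret analysis

We work on the event of Proposition 1, which gives the bound on $J$. The rest of the proof is deterministic. Fix $w\in\mathcal S$ and an epoch $j$, and number its rounds $1,\dots,h$. Write $P=P_j$, and let $R$ be the regret against $w$ in this epoch.

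**Bounding the approximation error** Let $r_t=\phi_t^\top(w-Pw)$ and $\rho^2=\sum_tr_t^2$. Every round of the epoch is rejected, except possibly the first, whose point then lies in $\mathcal H_j$. Since $|r_t|\le\|(I-P)\phi_t\|\,\|w-Pw\|$, property (i) gives
$$\rho^2\le\frac{\gamma\varepsilon}{2}\|w-Pw\|^2. \tag{7}$$
Consequently $L\sum_t|r_t|\le L\sqrt h\,\rho\le\alpha\|w-Pw\|^2+L^2h\gamma\varepsilon/(8\alpha)$. By Pythagoras,
$$\alpha\|Pw\|^2+L\sum_t|r_t|\le\alpha\|w\|^2+\frac{L^2h\gamma\varepsilon}{8\alpha}. \tag{8}$$

**Bounding the Newton steps** Take any $u\in\mathcal H_j$ and any $u_t\in\mathcal S_t$, and put $\xi_t=g_t^\top(w_t-u)=\ell_t'(\hat y_t)(\hat y_t-\phi_t^\top u)$. We show that
$$\sum_t\Big(\xi_t-\frac{\sigma_t}4\xi_t^2\Big)\le\frac\alpha2\|u\|^2+\frac{D(\lambda)}\sigma+\frac12\sum_t\|u-u_t\|^2_{A_{t-1}}. \tag{9}$$
In the inner product defined by $A_{t-1}$, the projection satisfies $\langle v_t-w_t,w_t-u_t\rangle\ge0$. In the same inner product, therefore,
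$$\|v_t-u\|^2-\|w_t-u\|^2\ge\|v_t-w_t\|^2+2\langle v_t-w_t,u_t-u\rangle\ge-\|u-u_t\|^2 .$$
Expanding the update (2) gives
$$\|v_{t+1}-u\|_{A_t}^2=\|w_t-u\|_{A_{t-1}}^2+\frac{\sigma_t}2\xi_t^2-2\xi_t+g_t^\top A_t^{-1}g_t .$$
Combining these two relations and telescoping yields (9) with $\frac12\sum_tg_t^\top A_t^{-1}g_t$ in place of $D(\lambda)/\sigma$.

To bound this sum, let $B_t=\alpha I+\frac\sigma2\sum_{s\le t}g_sg_s^\top\preceq A_t$. Then
$$\frac\sigma2\sum_tg_t^\top A_t^{-1}g_t\le\sum_t\Big(1-\frac{\det B_{t-1}}{\det B_t}\Big)\le\log\frac{\det B_h}{\det B_0}\le\log\det\Big(I+\frac{\Phi^\top P\Phi}\lambda\Big)\le D(\lambda),$$
where we used $1-1/x\le\log x$ and $B_h\preceq\alpha I+\sigma L^2P\Phi\Phi^\top P$. This proves (9).

**Bounding the regret in case (a)** Let $u\in\{\bar w_j,Pw\}$ predict in $[-C,C]$ throughout the epoch. Replace each loss outside $[-C,C]$ by its tangent lines at $\pm C$, which makes it convex and $L$-Lipschitz on $\mathbb R$. The run and the regret do not change. If $u=\bar w_j$, then $u$ remains a stationary point, and hence a minimizer, of $F_j$ on $\mathcal H_j$. So $F_j(u)\le F_j(Pw)$ for either choice of $u$.

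Assumption 2 and (9) with $u_t=u$ give
$$\sum_t\ell_t(\hat y_t)-\frac{D(\lambda)}\sigma\le F_j(u)\le F_j(Pw)\le\sum_t\ell_t(\phi_t^\top w)+\alpha\|Pw\|^2+L\sum_t|r_t| .$$
Apply (8) and sum over the $J$ epochs, whose lengths add up to $T$. This proves (5).

**Bounding the regret in case (b)** Take $u=Pw$. By (7) and (8), it suffices to show that
$$R\le\alpha\|u\|^2+L\sum_t|r_t|+\frac{D(\lambda)}\sigma+\frac{5L}{C}h\rho^2 \tag{10}$$
and to sum over the epochs. Since $R\le2LCh$, we may assume that $\rho\le C$ and $\alpha\|u\|^2\le2LCh$.

Let $c_t=\ell_t'(\hat y_t)$ and $\kappa_t=\sigma_tc_t^2/2$. Apply Assumption 2 with $z=\hat y_t$ and a point $y\in[-C,C]$ at distance $C$ from it. Together with Assumption 1, this gives $\kappa_tC^2\le2LC$, so $\kappa_t\le2L/C$. Next apply it with $y=\phi_t^\top w$ and use $(x-x')^2\ge x^2/2-x'^2$:
$$\ell_t(\hat y_t)-\ell_t(\phi_t^\top w)\le(\xi_t-c_tr_t)-\frac{\sigma_t}2(\xi_t-c_tr_t)^2\le\xi_t-\frac{\sigma_t}4\xi_t^2+L|r_t|+\frac{2L}Cr_t^2 .$$
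Since $|\phi_t^\top u|\le C+|r_t|\le2C$, the vector $u_t=(1-|r_t|/C)\,u$ lies in $\mathcal S_t$, and
$$\frac12\|u-u_t\|_{A_{t-1}}^2=\frac{r_t^2}{2C^2}\Big(\alpha\|u\|^2+\sum_{s<t}\kappa_s(\phi_s^\top u)^2\Big)\le\frac LC(5h-4)\,r_t^2 .$$
Summing the last two displays over $t$ and using (9) proves (10). $\blacksquare$

## C Proof of Theorem 2: A counterexample without the boundedness hypothesis

**The instance** Take $\alpha=C=1$, $\gamma=T^{-1/2}$, $\varepsilon=1/2$, $\delta=1/4$ and $\beta=12\log(4T)$. Every loss is $\ell(z)=(z-2)^2$. On $[-1,1]$ we have $2\le|\ell'|\le6$, so the assumptions hold with $L=6$ and $\sigma_t=\sigma=1/18$.

Let $m=\lfloor T/2\rfloor$, $n=\lfloor T/\log^3T\rfloor$, $\tau=m+n+1$ and $s=\sqrt{\gamma/(4b)}$. With the linear kernel on $\mathbb R^2$, set
$$\phi_t=(1/4,\,0)\ \ (t\ne\tau),\qquad\phi_\tau=(1/2,\,s),\qquad w=(4,\,-1/s).$$
The comparator always predicts $1$, which minimizes $\ell$ on $[-1,1]$. So $w\in\mathcal S$, and no round has negative regret.

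We have $\|w\|^2=O(\sqrt T\log T)$, $d_{\rm eff}\le2$ and $D(\gamma)=O(\log T)$. By Proposition 1, with probability at least $3/4$ we have $J=O(\log^2T)$, and the right side of (3) is then $O(\sqrt T\log^3T)$.

**A long epoch** Since $M_t$ increases, $q_t$ and $p_t$ are nonincreasing over the rounds $t\ne\tau$. By (6) and Jensen's inequality, $m\,\mathbb Ep_m\le\mathbb EN=O(\log^2T)$.

The matrix $M_{\tau-1}$ is diagonal with second entry $\gamma$, so $q_\tau\le4q_m+s^2/\gamma$. Since $x/(1+x)$ is increasing and subadditive, $p_\tau\le4p_m+1/4$. The probability that some round in $[m+1,\tau+n]$ is accepted is therefore at most
$$(2n+4)\,\mathbb Ep_m+1/4=1/4+o(1).$$

**Bounding the regret from below** Suppose all these rounds are rejected. For large $T$ we have $p_1=1$, so they lie in one epoch whose subspace is the first coordinate axis. We identify this axis with $\mathbb R$.

The $n$ rounds before $\tau$ have $|g_t|\ge1/2$, so $A_\tau\ge n/144$. At round $\tau$ the projection forces $|w_\tau|\le2$. From then on $|g_t|\le3$, so each Newton step has length at most $432/n$, and projections do not increase the absolute value of the iterate. For the next $\lfloor n/432\rfloor$ rounds we thus have $|w_t|\le3$ and $\hat y_t\le3/4$. Each of these rounds has regret at least $(5/4)^2-1=9/16$.

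Hence $R_T(w)=\Omega(n)$. This event and the bound on $J$ hold together with probability at least $1/2-o(1)$. $\blacksquare$
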